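# Fragile Classes of Linear Complementarity Problems: Stability Margins and Application to Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state bifurcations of a linear complementarity system are governed by the cones of a linear complementarity problem (LCP). Miranda-Villatoro, Castaños and Franci classify these cone configurations up to a topological equivalence and measure their robustness by a stability margin. In the plane, every stable class has a representative with a comfortable margin. We show how badly this fails in higher dimensions. If $\mu_n$ is the best margin available in the worst stable class of $n\times n$ matrices, then
$$n^{(1-o(1))n^2}\le \log(1/\mu_n)\le n^{(2+o(1))n^2}.$$
The same bounds hold for the number of digits needed to give every stable class an integer representative. Already for $n=20$, there is a stable class in which every margin is below $10^{-10^9}$. The proof uses a rigidity theorem for generic matrices of order $n\ge 8$ that admit $2^n$ solutions. We also answer a question of the same authors: for every $n\ge3$, some $Q$-matrix is not equivalent to any strictly copositive matrix.

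**Keywords.** Linear complementarity problems, bifurcations, stability margin, normal forms.

## 1. Introduction

Diodes, unilateral contacts and rectifying neurons are described by pairs of non-negative variables of which at least one must vanish. When the remaining equations are linear, the steady states solve a linear complementarity problem, $\mathrm{LCP}(M,q)$. The matrix $M$ determines $2^n$ complementary cones, and steady states appear or disappear as $q$ crosses their boundaries [3, 4].

Miranda-Villatoro, Castaños and Franci [1, 2] built a bifurcation theory on this picture. They call two matrices LCP-equivalent when a homeomorphism matches their cone configurations, and a matrix LCP-stable when small perturbations do not change its class. They also introduce a stability margin, which measures how far the generators of the cones are from a degenerate position.

This suggests a design procedure: choose a stable class with the desired behavior, and then choose its representative with the largest margin. In the plane, the best margins are of order one, and every $Q$-matrix is equivalent to a strictly copositive matrix [1]. The authors propose the margin as a tool for larger matrices, and they ask whether the statement about $Q$-matrices holds in every dimension.

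Our first contribution is to find the limit of this procedure. Every stable class contains a matrix with margin at least $2^{-n^{(2+o(1))n^2}}$, and some stable class contains no matrix with margin above $2^{-n^{(1-o(1))n^2}}$. Thus
$$\log\log(1/\mu_n)=\Theta(n^2\log n).$$
The constant is determined only up to a factor of two.

The second contribution is a rigidity theorem, which gives control over *all* members of a class. The equivalence in [1] preserves only the Boolean algebra generated by the cones, and it need not map cones to cones. We show that it does so, and preserves all faces, when one of the matrices is generic, has order $n\ge8$, and admits $2^n$ solutions.

The third contribution concerns normal forms. We bound the size of integer representatives from both sides, and we answer the question about $Q$-matrices in the negative.

Combinatorial types that force extreme coordinates go back to Mnëv [5] and to Goodman, Pollack and Sturmfels [6]. The latter showed that some order types of $n$ points in fixed dimension need $2^{\Theta(n)}$ digits; see also [7], and [8] for a recent counterpart in output feedback. We borrow from [6] the idea of forcing a chain of powers. That chain squares a number a linear number of times, and even one squaring per matrix entry would give only about $2^{n^2}$ digits. Our chain uses almost all $n^2$ entries and raises to a power $n^{1-o(1)}$ at each step, by reading the same entry through many different facets. Our matrices are built from nonsingular M-matrices, which also underlie the count of LCP orientations in [9]. We know of no earlier bound on the best margin of a class beyond the plane.

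Section 2 fixes the notation, and Section 3 recalls equivalence and stability. Section 4 states the rigidity theorem. Section 5 contains the bounds on the margin and the construction, and Section 6 applies the results to normal forms. All proofs are in the Appendix.

## 2. Notation

We write $[1..n]=\{1,\dots,n\}$. The submatrix of $A$ with rows $\alpha$ and columns $\beta$ is $A_{\alpha,\beta}$, and a dot stands for all indices. The cone and the subspace generated by the columns of $A$ are $\operatorname{pos}A$ and $\operatorname{lin}A$. Logarithms are in base two, and dimension means topological dimension.

## 3. Equivalence and stability of LCPs

### 3.1. Background on LCPs

The $\mathrm{LCP}(M,q)$ asks for $z\ge0$ such that $w=Mz+q\ge0$ and $z^\top w=0$. The columns of $[I,-M]$ are the *generators* of $M$. For $\alpha\subseteq[1..n]$, the matrix $C_M(\alpha)$ has columns $-M_{\cdot,j}$ for $j\in\alpha$ and $I_{\cdot,j}$ for $j\notin\alpha$. The sets $\operatorname{pos}C_M(\alpha)$ are the *complementary cones*. The matrix $M$ is *non-degenerate* if every $C_M(\alpha)$ is nonsingular.

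Let $\mathcal F_M$ be the field of sets generated by the complementary cones. Its *atoms* are the non-empty level sets of
$$\sigma_M(q):=\{\alpha\mid q\in\operatorname{pos}C_M(\alpha)\}.$$

**Definition 3.1** ([1])**.** Two matrices are *LCP-equivalent*, $M\sim N$, if there is a homeomorphism $\varphi$ of $\mathbb R^n$ such that $P\mapsto\varphi^{-1}(P)$ is a bijection $\mathcal F_M\to\mathcal F_N$. A matrix is *LCP-stable* if it is equivalent to all nearby matrices. A class is *stable* if it contains an LCP-stable matrix.

In [2], the homeomorphism is required to map cones to cones. Our bounds hold for both conventions, because we prove the negative results for the weaker one and the positive results for the stronger one.

**Definition 3.2** ([1])**.** Let $\overline M$ be $M$ with its columns normalized. The *stability margin* is $\operatorname{sm}(M)=\min(\mathcal A\cup\mathcal B)$, where
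$$\mathcal A=\{\operatorname{dist}(-\overline M_{\cdot,k},\operatorname{pos}C_M(\alpha)_{\cdot,i^c})\mid k\notin\alpha,\ i\in[1..n]\},$$
$$\mathcal B=\{\operatorname{dist}(-\overline M_{\cdot,k},\operatorname{lin}C_M(\alpha)_{\cdot,k^c})\mid \alpha\subseteq[1..n],\ k\in[1..n]\}.$$
If $M$ has a zero column, we set $\operatorname{sm}(M)=0$.

### 3.2. Generic matrices

A *label* is a set $F\subseteq[1..2n]$ that contains at most one element of each pair $\{j,n+j\}$. Its *codimension* is $c(F)=n-|F|$. For non-degenerate $M$, the *face* $F_M$ is the cone generated by the corresponding columns of $[I,-M]$. The *open face* $F_M^\circ$ is its relative interior. Faces of codimension one and two are *facets* and *ridges*, and a face is *proper* if $c(F)>0$.

We call $M$ *generic* if its entries are algebraically independent over $\mathbb Q$. Generic matrices are dense. The next lemma follows from a formula of Brakensiek, Gopi and Makam [10].

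**Lemma 3.3.** *Let $M$ be generic, and let $F_1,\dots,F_r$ be distinct labels whose open faces have a common point. Then the intersection of these open faces is a relatively open convex set of dimension $n-\sum_i c(F_i)$.*

For $c(F)=1$, define $y_F(M)\in\mathbb R^n$ by $y_F^\top q=\det\big[[I,-M]_{\cdot,F},\,q\big]$. Consider the minors of $M$ and the determinants $\det[y_{F_1},\dots,y_{F_n}]$ as polynomials in the entries of $M$. Let $\mathcal D_n$ be the set of those that are not identically zero.

**Lemma 3.4.** *If every polynomial in $\mathcal D_n$ has the same non-zero sign at $M$ and $N$, then a homeomorphism maps $\operatorname{pos}C_N(\alpha)$ onto $\operatorname{pos}C_M(\alpha)$ for every $\alpha$.*

Hence generic matrices are LCP-stable, and there are finitely many stable classes in each dimension. We do not use the stability criterion of [1].

## 4. Rigidity of LCP-equivalence

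**Example 4.1.** Let
$$M=\begin{bmatrix}-1&-2\\-2&-1\end{bmatrix},\qquad N=\begin{bmatrix}1&-1\\-1&-1\end{bmatrix}.$$
In each case, number the four generator rays $r_1,\dots,r_4$ counterclockwise, starting from $I_{\cdot,1}$. The cones of $M$ are the sectors $[r_1,r_4]$, $[r_1,r_2]$, $[r_2,r_3]$, $[r_3,r_4]$. Those of $N$ are $[r_1,r_2]$, $[r_1,r_3]$, $[r_2,r_4]$, $[r_3,r_4]$.

In both cases, the atoms are $[r_1,r_2)$, $r_2$, $(r_2,r_3)$, $r_3$, $(r_3,r_4]$, the origin and the exterior. Thus $M\sim N$. Yet only $M$ has a cone containing all the others, so no homeomorphism matches the cones.

We say that $M$ is *saturated* if some $q^*$ lies in the interior of all $2^n$ complementary cones.

**Theorem 4.2.** *Let $n\ge8$, let $M$ be generic and saturated, and let $M\sim N$ with homeomorphism $\varphi$. Then $N$ is non-degenerate. Moreover, there is a permutation $\pi$ of $[1..2n]$ that maps pairs $\{j,n+j\}$ to pairs and satisfies*
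$$\varphi(F_N)=\pi(F)_M\quad\text{for every label }F.$$

No genericity is assumed of $N$.

## 5. Stability margin of a class

### 5.1. Bounds

Define
$$\mu_n:=\min_{\mathcal C}\ \sup_{N\in\mathcal C}\operatorname{sm}(N),$$
where $\mathcal C$ ranges over the stable classes of $n\times n$ matrices.

**Theorem 5.1.** *Let $k,m\ge3$ and $n\ge3k+m+4$ be integers, and set $L=(k-1)^{m(m-1)-5}$. There is an LCP-stable $M\in\mathbb R^{n\times n}$ such that every $N\sim M$ is non-degenerate and satisfies*
$$\operatorname{sm}(N)\le 2^{-(L-1)/(2n)}.$$

The proof bounds $\min\mathcal B$ alone. Therefore, moving one column of $\overline N$ by at most this amount produces a degenerate matrix, which lies outside the class.

**Theorem 5.2.** *Every stable class of $n\times n$ matrices, $n\ge2$, contains an LCP-stable matrix $N$ with*
$$\log(1/\operatorname{sm}(N))\le n^{2n^2}2^{O(n^2)},$$
*where the implied constant is absolute.*

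Taking $k=\lceil n/\log n\rceil$ and $m=n-3k-4$ in Theorem 5.1 gives our main result.

**Corollary 5.3.** *As $n\to\infty$,*
$$n^{(1-o(1))n^2}\le\log(1/\mu_n)\le n^{(2+o(1))n^2}.$$

**Example 5.4.** For $k=3$ and $m=7$, we have $n=20$ and $L=2^{37}$. Thus $\mu_{20}<10^{-10^9}$.

### 5.2. Construction of a fragile class

Among the $n$ indices, we name:

- the *inputs* $a_1,\dots,a_k$ and the *outputs* $b_1,\dots,b_k$;
- the *selectors* $s_1,\dots,s_k$;
- the *memory* indices $p_1,\dots,p_m$;
- four *hubs* $u_+,u_-,v_+,v_-$.

Any remaining indices are idle. Let $V$ be the set of all indices other than the outputs.

Number the ordered pairs $(r,r')$ of distinct elements of $[1..m]$ by $e=0,\dots,T$, where $T=m(m-1)-1$. Set
$$x_0=0,\qquad x_e=(k+1)^e\ \ (e\ge1),\qquad X_e=2^{2+x_e},\qquad \eta=\frac{X_0}{2X_T}.$$
For a large parameter $\Lambda$, consider the following weighted digraph on $V$.

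| Arc | Weight |
|---|---|
| $a_i\to u_\pm$ and $v_\pm\to s_j$ | $1$ |
| $u_\pm\to p_r$ | $\Lambda^{\mp r}$ |
| $p_r\to v_\pm$ | $\Lambda^{\pm r}$ |
| $p_r\to p_{r'}$, where $(r,r')$ has number $e$ | $(X_e-2)\Lambda^{-\lvert r-r'\rvert}$ |
| $a_1\to a_2$ and $a_2\to a_1$ | $1-\eta$ |

Let $B_{y,x}$ be the weight of the arc $x\to y$, or zero if there is no such arc. Let $H_{b_j,s_j}=1$, with all other entries of $H$ zero. Listing $V$ first, define
$$M^0=-\begin{bmatrix}I-B&0\\H&I\end{bmatrix}.$$

A *test* is a triple $t=(S,j,e)$, where $S\subseteq[1..k]$ has one or two elements, $j\in[1..k]$ and $0\le e\le T$. If $(r,r')$ has number $e$ and $\pm$ is the sign of $r'-r$, the test selects
$$\alpha_t=\{a_i\mid i\in S\}\cup\{u_\pm,p_r,p_{r'},v_\pm,s_j\}.$$
A *port vector* is a vector $q\ge0$ supported on the inputs and outputs. For any non-degenerate matrix and any port vector, solving $w=Mz+q$ with $w_{\alpha_t}=0$ and $z_{\alpha_t^c}=0$ gives
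$$w_{b_j}=\ell_t(q):=q_{b_j}-\sum_{i\in S}\gamma_{t,i}\,q_{a_i}.\tag{5.1}$$
This defines the *gains* $\gamma_{t,i}$. The analogous coefficients in $w_{b_l}$, $l\ne j$, are the *cross gains*. The *ideal gain* of $t$ is
$$X_t=\begin{cases}X_e/\eta&\text{if }S=\{1,2\},\\ X_e&\text{otherwise.}\end{cases}$$

**Lemma 5.5.** *For every $\theta>0$, there is a generic saturated matrix $M$ such that, for every test $t$:*

1. *the gains are within $\theta$ of $X_t$, and the cross gains are within $\theta$ of zero;*
2. *a port vector lies in $\operatorname{pos}C_M(\alpha_t)$ whenever the $k$ resulting values $w_{b_l}$ are non-negative.*

Join the inputs and outputs in a cycle of length $2k$. Its *positive edges* are $(a_j,b_j)$, and its *negative edges* are $(a_{j+1},b_j)$, with indices modulo $k$. For an edge $\varepsilon=(a_i,b_j)$, let $\gamma(\varepsilon,e)$ be the gain of the test $(\{i\},j,e)$.

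**Lemma 5.6.** *Let $M$ be given by Lemma 5.5 with $\theta$ small enough. Let $N$ be non-degenerate, and suppose that a homeomorphism maps $F_M$ onto $F_N$ for every label $F$. Then the gains of $N$ are positive and have the following properties.*

1. *If the tests $t,t'$ have the same output, share the input $a_i$, and satisfy $X_t<X_{t'}$, then $\gamma_{t,i}<\gamma_{t',i}$.*
2. *Assign a number $\lambda(\varepsilon)\in\{0,\dots,T\}$ to each edge. If $\sum_\varepsilon\operatorname{sgn}(\varepsilon)x_{\lambda(\varepsilon)}\neq0$, then this sum has the same sign as*
$$\Delta(\lambda):=\sum_\varepsilon\operatorname{sgn}(\varepsilon)\log\gamma(\varepsilon,\lambda(\varepsilon)).$$
3. *For $t=(\{2,3\},2,1)$,*
$$\frac{\gamma_{t,2}}{\gamma((a_2,b_2),2)}+\frac{\gamma_{t,3}}{\gamma((a_3,b_2),2)}<1.$$

Item 3 forces an initial ratio of gains above two. Item 2 raises this ratio to the power $k-1$, once for almost every memory arc. The loop between $a_1$ and $a_2$ then converts the large ratio into a nearly degenerate cone.

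## 6. Application to normal forms

Let $K_n$ be the least integer such that every stable class of $n\times n$ matrices contains an integer matrix with entries in $[-K_n,K_n]$.

**Corollary 6.1.** *Every integer matrix in the class of Theorem 5.1 has an entry of absolute value at least $n^{-1/2}2^{(L-1)/(2n)}$. Moreover,*
$$n^{(1-o(1))n^2}\le\log K_n\le n^{(2+o(1))n^2}.$$

In particular, any list of integer normal forms for $n=20$ contains an entry with more than $10^9$ decimal digits.

Recall that $M$ is a *$Q$-matrix* if its complementary cones cover $\mathbb R^n$. It is *strictly copositive* if $z^\top Mz>0$ for all non-zero $z\ge0$. A classical $Q$-matrix of Murty [4] settles the question left open in [1].

**Proposition 6.2.** *Let*
$$M_3=\begin{bmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{bmatrix}.$$
*For every $n\ge3$, the $Q$-matrix $M_3\oplus I_{n-3}$ is not LCP-equivalent to any strictly copositive matrix.*

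## 7. Conclusions

LCP-stability of a class guarantees very little quantitative robustness. In the worst stable class, the best margin is $2^{-n^{\Theta(n^2)}}$, and integer representatives need $n^{\Theta(n^2)}$ digits. Strictly copositive normal forms for $Q$-matrices fail from dimension three onwards.

Two questions remain. The constant in the exponent lies between one and two, and we have not determined it. Also, our fragile matrices admit $2^n$ solutions and are not $Q$-matrices. We do not know the worst margin among stable classes of $Q$-matrices, or among those with a bounded number of solutions.

## Appendix A. Proofs

### Proof of Lemma 3.3

We use [10, Thm. 1.15]. For a generic matrix $W$ with $n$ rows and sets $F_1,\dots,F_r$ of at most $n$ columns,
$$\dim\bigcap_i\operatorname{lin}W_{\cdot,F_i}=\max\Big(\sum_{j=1}^s|G_j|-(s-1)n\Big),\qquad G_j=\bigcap_{i\in P_j}F_i,$$
where the maximum is over the partitions $P_1,\dots,P_s$ of $[1..r]$. The formula applies to $W=[I,-M]$, since left multiplication by a matrix generic over $\mathbb Q(M)$ makes $W$ generic and preserves dimensions.

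Take a maximizing partition. The subspace $\bigcap_j\operatorname{lin}W_{\cdot,G_j}$ is contained in $\bigcap_i\operatorname{lin}W_{\cdot,F_i}$, and its dimension is at least $\sum_j|G_j|-(s-1)n$. Hence the two subspaces coincide.

The common point of the open faces therefore lies in each $\operatorname{lin}W_{\cdot,G_j}$. This forces $G_j=F_i$ for all $i\in P_j$. Since the labels are distinct, every part is a singleton, and the dimension is $n-\sum_i c(F_i)$. ∎

### Proof of Lemma 3.4

The configurations $(y_F(M))_F$ and $(y_F(N))_F$ span $\mathbb R^n$ and have the same chirotope. They therefore have the same covectors [11, Ch. 3]. That is, the same sign vectors $(\operatorname{sgn}y_F^\top q)_F$ occur for both matrices, and the two hyperplane arrangements define isomorphic fans.

Choose a point in each non-zero cell of each fan. Map corresponding points to each other, and extend linearly over the barycentric subdivisions. This gives a homeomorphism that preserves sign vectors.

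Each complementary cone is defined by $n$ inequalities $\pm y_F^\top q\ge0$, whose signs are determined by the sign of a principal minor. The homeomorphism thus preserves the cones. ∎

### Proof of Theorem 4.2

We use invariance of domain. We also use the fact that a closed subset of dimension at most $d-2$ in a connected $d$-manifold has a connected dense complement [12, Ch. IV].

Let $\nu(q)=|\sigma_M(q)|$, and let $\rho(q)$ be the number of cones of $M$ with $q$ on their boundary. A cone containing $q$ has exactly one open face through $q$, and a label $F$ belongs to $2^{c(F)}$ cones. Hence, for any non-degenerate matrix,
$$\rho(q)=\sum\big\{2^{c(F)}\mid c(F)>0,\ q\in F^\circ\big\}.\tag{A.1}$$

Let $\Sigma_d$ be the union of the faces of $M$ with at most $d$ generators. Lemma 3.3 and (A.1) have three consequences for $M$.

- **(a)** In an intersection of open faces, the points on a further proper open face form a set of smaller dimension. We call the other points *typical*.
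- **(b)** The sets $\{\rho\ge4\}$ and $\{\rho\ge6\}$ lie in finite unions of subspaces of dimensions at most $n-2$ and $n-3$, respectively.
- **(c)** For $c\ge3$, the set $\{\rho\ge2^c\}\setminus\Sigma_{n-c}$ lies in a finite union of subspaces of dimension less than $n-c$.

For (c), note that positive integers $c_i$ satisfy $\sum2^{c_i}\le2^{\sum c_i}$, with equality only for a single term or for $c_1=c_2=1$.

We transport the objects of $N$ by $\varphi$ and mark them with a prime. Thus $F'=\varphi(F_N)$ and $\rho'=\rho_N\circ\varphi^{-1}$. By hypothesis, $\sigma_M$ and $\sigma'$ have the same level sets.

**Step 1: $\nu'=\nu$ and $\rho'=\rho$.** For any $q$ and small $\tau>0$, the point $q+\tau q^*$ is interior to the atom of $q$. Every atom therefore has non-empty interior. So does every cone of $N$, and $N$ is non-degenerate.

For a non-degenerate matrix, the number of solutions has constant parity off the facets; see [4] or [3, Thm. 6.1.14]. Hence $\nu'$ has the same parity on all atoms.

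Fix an atom. By (b), it contains a point $q$ such that the line $q+\mathbb Rq^*$ avoids $\{\rho\ge4\}$. Along this line, $\nu$ increases from $0$ to $2^n$ in steps of two. The line thus visits $2^{n-1}+1$ atoms, each of which meets the closure of the preceding one.

Since the cones of $N$ are closed, $\sigma'$ increases strictly along this chain. By parity, $\nu'$ increases by at least two at each step. As $0\le\nu'\le2^n$, it equals $\nu$ on the whole chain.

Thus $\nu'=\nu$ everywhere, and $N$ is saturated. For a saturated matrix, a small displacement along $-q^*$ leaves every cone that has the point on its boundary. Therefore
$$\rho(q)=\nu(q)-\liminf_{p\to q}\nu(p),$$
and the same formula holds for $N$. This gives $\rho'=\rho$.

**Step 2: the origin and the rays.** By Lemma 3.3, non-zero points have $\rho\le2^{n-1}$. Hence $\varphi(0)=0$. By (c), equality holds exactly on the $2n$ open generator rays of $M$.

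The image of an open generator ray of $N$ therefore lies in one of these rays. It is open there by invariance of domain, and it is also relatively closed, so it is the whole ray. Two generators of $N$ cannot give the same ray, since then $\rho'\ge2^n$ on it. This defines the permutation $\pi$.

**Step 3: induction.** Let $2\le d\le n-2$. Assume that $\pi(G)$ is a label and $G'=\pi(G)_M$ whenever $|G|<d$. By counting, $\pi$ permutes these labels. Let $|F|=d$ and $c=n-d$, and let $U=\varphi(F_N^\circ)$, which is a connected $d$-manifold. Suppose that
$$U\subseteq\Sigma_d.\tag{A.2}$$
This holds when $c\ge3$. Otherwise, $U\setminus\Sigma_d$ would be a $d$-dimensional set with $\rho\ge2^c$, contrary to (c). Step 5 proves it for $c=2$.

Let $Z$ be the closed subset of $U$ formed by the points in two distinct $d$-dimensional faces of $M$. Two open $d$-faces meet in dimension at most $d-c\le d-2$. A point of $U$ in an open $(d-1)$-face of $M$ has $\rho'\ge2^c+2^{c+1}$ by the induction hypothesis, so it is not typical in that face. Hence $\dim Z\le d-2$.

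It follows that $U\setminus Z$ is connected and dense in $U$. It is partitioned into relatively closed sets by the $d$-faces of $M$. Therefore
$$F'\subseteq G_M\quad\text{for a single label }G\text{ with }|G|=d.\tag{A.3}$$

Any $n$ generators of $M$ are linearly independent, so $G_M$ contains no generators other than its own. Thus $G=\pi(F)$. By induction, $F'\setminus U$ is the relative boundary of $G_M$. Hence $U=F'\cap G_M^\circ$. This set is closed in $G_M^\circ$, and it is open by invariance of domain. We conclude that $F'=\pi(F)_M$.

The case $d=2$ shows that $\pi$ preserves pairs. From now on, we relabel the generators of $N$ so that $\pi$ is the identity.

**Step 4: a local claim.** *Let $c=c(F)\in\{1,2\}$ and $U=\varphi(F_N^\circ)$. If $p\in U\setminus\Sigma_{n-2}$ and $\rho(p)\le2c+2$, then, near $p$, $U$ coincides with the intersection of $c$ of the facets of $M$ through $p$.*

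The point $p$ lies on $r=\rho(p)/2\in\{c,c+1\}$ open facets of $M$. Their defining linear forms $y_1,\dots,y_r$ are independent by Lemma 3.3. Near $p$, the function $\rho$ is twice the number of these forms that vanish. If $r=c$, then $U$ lies locally in their common zero set, and invariance of domain proves the claim.

Let $r=c+1$. By (A.1), $p$ lies on exactly one further transported proper open face of $N$, namely a facet with some label $E$. The span of $E_N$ does not contain $F_N$. Otherwise, $\rho\ge2c+2$ would hold on a set of dimension $n-c$, contrary to (b).

Thus $E'$ cuts a small neighborhood of $p$ in $U$ into two connected halves, on which $\rho=2c$. Each half lies in one of the half-flats
$$\{\pm y_i>0,\ y_j=0\text{ for }j\ne i\}.$$
A transported cone of $N$ with facet $E'$ contains a neighborhood of one half and misses a neighborhood of the other. Hence no atom has a closure that meets both halves.

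On the other hand, two half-flats that are not opposite lie in the closure of a common orthant of $(y_1,\dots,y_r)$. Near $p$, that open orthant lies in a single atom. The two halves therefore lie in opposite half-flats, and invariance of domain again proves the claim.

**Step 5: ridges.** Let $c(R)=2$ and $U=\varphi(R_N^\circ)$, and suppose that (A.2) fails. By (b), $U\setminus\Sigma_{n-2}$ contains a point with $\rho=4$. By Step 4, $U$ contains a non-empty open subset of $X=F_M^\circ\cap G_M^\circ$, for two distinct facets $F,G$.

We first show that $X\subseteq R'$. The set $X_0=X\cap\{\rho\le6\}$ avoids $\Sigma_{n-2}$. Its complement in $X$ has codimension at least two by Lemma 3.3, so $X_0$ is connected and dense in $X$.

Let $Y$ be the interior of $R'\cap X_0$ in $X_0$, which is non-empty. Let $p\in X_0$ be a limit of points of $Y$. Then $p\in R'$, and $p\in U$ because $\rho(p)<8$. By Step 4, $U$ coincides near $p$ with the intersection of two facets. These must be $F$ and $G$, since $U$ contains open pieces of $X$ arbitrarily close to $p$. Thus $p\in Y$, and so $Y=X_0$. Taking closures gives
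$$F_M\cap G_M\subseteq R'.\tag{A.4}$$

The pointed cone $F_M\cap G_M$ has an extreme ray outside $(F\cap G)_M$, since it meets $F_M^\circ$. Let $p\ne0$ lie on this ray. Then $p$ belongs to open faces with distinct labels $F_0\subseteq F$ and $G_0\subseteq G$. Their intersection is relatively open and meets an extreme ray, so it is one-dimensional.

By Lemma 3.3, $c(F_0)+c(G_0)=n-1$, and the spans of the two faces add up to $\mathbb R^n$. Since $n\ge8$, we may assume by symmetry that $c(G_0)\ge4$. As $|G|>|R|$, we can choose $G_0\subseteq G_1\subseteq G$ with $c(G_1)=3$ and $G_1\not\subseteq R$.

The open faces $F_M^\circ$ and $(G_1)_M^\circ$ meet. To see this, take points $f$ and $g$ in them, and write $f+f_0=g+g_0$, with $f_0,g_0$ in the spans of $(F_0)_M,(G_0)_M$. Adding a large multiple of $p$ gives a point of both open faces.

A typical point of their intersection has $\rho=2+8=10$. By Step 3, it lies in the transported open face of $N$ with label $G_1$. By (A.4), it also lies in one whose label is contained in $R$, and is therefore different from $G_1$. Hence $\rho'\ge8+4$ at this point, a contradiction.

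This proves (A.2), and Step 3 now applies to ridges.

**Step 6: facets and cones.** Let $c(F)=1$ and $U=\varphi(F_N^\circ)$. By (b), $U\cap\{\rho\le4\}$ is connected and dense in $U$. It avoids $\Sigma_{n-2}$, since a point of $U$ on a transported ridge has $\rho'\ge6$.

By Step 4, $U$ coincides near each of these points with a unique facet of $M$. By connectedness, this facet is always the same. This gives (A.3), and the rest of Step 3 yields $F'=F_M$.

Finally, each transported cone of $N$ now has the same boundary as the corresponding cone of $M$. Both contain $q^*$, because $\nu'(q^*)=2^n$. The interior of each is the component of the complement of this boundary that contains $q^*$, so the cones coincide. ∎

### Proof of Lemma 5.5

The matrix $B$ is block triangular after reordering. Its only non-zero diagonal blocks are the loop on $a_1,a_2$, which has spectral radius $1-\eta$, and the memory block, which tends to zero as $\Lambda\to\infty$. Thus $B$ has spectral radius less than one for large $\Lambda$.

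Fix a test and a port vector for $M^0$. The equations $w_{\alpha_t}=0$ read $z_x=q_x+\sum_{y\in\alpha_t}B_{x,y}z_y$. Put $Z=\sum_{i\in S}z_{a_i}$. Then $Z=\sum_{i\in S}q_{a_i}$, except for $S=\{1,2\}$, where this sum is divided by $\eta$.

We have $z_{u_\pm}=Z$. With $\zeta=\Lambda^{\pm r}z_{p_r}$ and $\zeta'=\Lambda^{\pm r'}z_{p_{r'}}$, the memory equations become
$$\zeta'=Z+(X_e-2)\zeta,\qquad \zeta=Z+O(\Lambda^{-2})\,\zeta'.$$
Hence $z_{s_j}=z_{v_\pm}=\zeta+\zeta'\to X_eZ$. Since $w_{b_l}=q_{b_l}-z_{s_l}$, the gains tend to $X_t$ and the cross gains vanish. Fix $\Lambda$ so that all gains are within $\theta/2$ of their ideal values.

For $\alpha\subseteq V$, we have $(I-B_{\alpha,\alpha})^{-1}=\sum_{l\ge0}(B_{\alpha,\alpha})^l\ge I$. The vector with entries one on $V$ and sufficiently large entries on the outputs therefore has positive coordinates in every complementary basis. Thus $M^0$ is saturated, which is an open condition.

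Choose a generic $M$ close to $M^0$ such that $-M_{V,V}=I-\tilde B$, where $\tilde B$ is entrywise positive and has spectral radius less than one. This is possible because these conditions define an open set with $M^0$ in its closure. Item 1 holds by continuity. For item 2, note that
$$z_{\alpha_t}=(I-\tilde B_{\alpha_t,\alpha_t})^{-1}q_{\alpha_t}\ge0,\qquad w_x=q_x+\tilde B_{x,\alpha_t}z_{\alpha_t}\ge0\quad(x\in V\setminus\alpha_t).\qquad∎$$

### Proof of Lemma 5.6

Let $\psi$ be the homeomorphism. It preserves the faces of the positive orthant, so it maps a port vector to a port vector with the same support. It also preserves the cone with index $\alpha_t$ and its facet $w_{b_j}=0$. Hence
$$q\in\operatorname{pos}C_M(\alpha_t)\ \Longrightarrow\ \operatorname{sgn}\ell_t^N(\psi(q))=\operatorname{sgn}\ell_t^M(q)\tag{A.5}$$
for every port vector $q$.

We use finitely many port vectors. As $\theta\to0$, each converges to a vector whose output coordinates are all positive. For small $\theta$, the cross gains therefore leave $w_{b_l}>0$ for $l\ne j$. By Lemma 5.5, (A.5) then applies whenever $\ell^M_t(q)\ge0$.

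*Positivity and item 1.* Given a test $t'$ with output $b_j$ and an input $a_i$ of it, set $q_{a_i}=1$ and $q_{b_j}=\gamma^M_{t',i}$. Set the other inputs to zero and the other outputs to one. Then $\ell^M_{t'}(q)=0$, and $\ell^M_t(q)>0$ for $t$ as in item 1. With $q'=\psi(q)$, (A.5) gives
$$\gamma^N_{t',i}=q'_{b_j}/q'_{a_i}>0,\qquad \gamma^N_{t,i}<q'_{b_j}/q'_{a_i}.$$

*Item 2.* For either matrix, and any port vector that is positive on all inputs and outputs, the coordinates cancel around the cycle:
$$\Delta(\lambda)=-\sum_{\varepsilon=(a,b)}\operatorname{sgn}(\varepsilon)\log\frac{q_b}{\gamma(\varepsilon,\lambda(\varepsilon))\,q_a}.\tag{A.6}$$
Suppose that $\sum\operatorname{sgn}(\varepsilon)x_{\lambda(\varepsilon)}>0$. Then $\Delta^M(\lambda)>0$ for small $\theta$. Omit one negative edge, set $q_{a_1}=1$, and solve $q_b=\gamma^M(\varepsilon,\lambda(\varepsilon))q_a$ along the remaining path.

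By (A.6), the omitted edge satisfies $q_b>\gamma^Mq_a$. By (A.5), the $2k-1$ equalities and this strict inequality hold for $N$ at $\psi(q)$. Then (A.6) gives $\Delta^N(\lambda)>0$. If the sum is negative, omit a positive edge instead.

*Item 3.* Set all outputs to one. Set $q_{a_i}=1/\gamma^M((a_i,b_2),2)$ for $i=2,3$, and set the other inputs to zero. The forms (5.1) of the two tests $(\{i\},2,2)$ vanish at $q$, while $\ell_t^M(q)$ is close to $1-2X_1/X_2>0$. Apply (A.5), and use the two equalities to eliminate the input coordinates of $\psi(q)$ from the strict inequality. ∎

### Proof of Theorem 5.1

Let $M$ be as in Lemma 5.6. It is generic, and hence LCP-stable. Let $N\sim M$. By Theorem 4.2, $N$ is non-degenerate.

Reorder the columns of $[I,-N]$ according to $\pi$, and multiply on the left by the inverse of the first $n$ columns. This gives $[I,-\tilde N]$, where $\tilde N$ satisfies the hypothesis of Lemma 5.6. All gains below are those of $\tilde N$. Put
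$$h(\varepsilon,e)=\log\frac{\gamma(\varepsilon,e)}{\gamma(\varepsilon,0)}.$$
By item 1 of Lemma 5.6, $h$ is increasing in $e$.

**Amplification.** Let $1\le e<T$, let $\varepsilon^*$ be an edge, and let $J$ be a proper subset of the $k$ edges of the opposite sign. We claim that
$$h(\varepsilon^*,e+1)>\sum_{\varepsilon\in J}h(\varepsilon,e).\tag{A.7}$$
Suppose that $\varepsilon^*$ is positive, the other case being symmetric. Choose a negative edge $\varepsilon_1\notin J$. Let $\lambda$ equal $e+1$ on $\varepsilon^*$, $e$ on $J\cup\{\varepsilon_1\}$, and zero elsewhere. Let $\lambda'$ equal $e$ on $\varepsilon_1$ and zero elsewhere.

Since $x_{e+1}>kx_e>0$, item 2 gives $\Delta(\lambda)>0>\Delta(\lambda')$. The inequality $\Delta(\lambda)-\Delta(\lambda')>0$ is (A.7).

**Initial ratio.** By item 1, the numerators in item 3 exceed $\gamma((a_i,b_2),0)$. Hence
$$2^{-h((a_2,b_2),2)}+2^{-h((a_3,b_2),2)}<1,$$
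and some edge has $h(\varepsilon,2)>1$. Apply (A.7) twice with $|J|=1$, and use the monotonicity of $h$. This gives $h(\varepsilon,4)>1$ for every edge. Iterating (A.7) with $|J|=k-1$ then yields
$$h(\varepsilon,T)>(k-1)^{T-4}=L\quad\text{for every edge }\varepsilon.\tag{A.8}$$

**A nearly degenerate cone.** For $i=1,2$, let $\gamma_i=\gamma((a_i,b_1),0)$, and let $\Gamma_i$ be the gains of the test $t=(\{1,2\},1,0)$. Its ideal gain is $X_0/\eta=2X_T$. Item 1 and (A.8) therefore give
$$\Gamma_i>\gamma((a_i,b_1),T)>2^L\gamma_i>0.\tag{A.9}$$

Put $A=-\tilde N$ and $\beta=\alpha_t\setminus\{a_1,a_2\}$. Let $\hat A$ be the Schur complement of $A_{\beta,\beta}$ in $A$, and abbreviate the indices $a_1,a_2,b_1$ by $1,2,b$. By the definition of the gains, $\hat A_{bi}=\gamma_i\hat A_{ii}$ and
$$\Gamma_1\hat A_{11}+\Gamma_2\hat A_{21}=\gamma_1\hat A_{11},\qquad \Gamma_1\hat A_{12}+\Gamma_2\hat A_{22}=\gamma_2\hat A_{22}.$$
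Write $D(\alpha)=\det A_{\alpha,\alpha}$. Schur's determinant formula gives
$$\chi:=\frac{D(\beta)\,D(\beta\cup\{a_1,a_2\})}{D(\beta\cup\{a_1\})\,D(\beta\cup\{a_2\})}=1-\frac{\hat A_{12}\hat A_{21}}{\hat A_{11}\hat A_{22}}=1-\Big(1-\frac{\gamma_1}{\Gamma_1}\Big)\Big(1-\frac{\gamma_2}{\Gamma_2}\Big).$$
By (A.9),
$$0<\chi<2^{1-L}.\tag{A.10}$$

Up to sign, $\chi$ is a ratio of determinants of four complementary matrices. Each generator occurs equally often in its numerator and denominator. The ratio is thus unchanged by linear changes of coordinates and by rescaling the generators. Hence
$$\chi=\frac{|d_1d_2|}{|d_3d_4|}$$
for four principal minors $d_i$ of $N$, and also for the corresponding minors of $\overline N$.

Let $\delta=\min\mathcal B$ for $N$, so that $\operatorname{sm}(N)\le\delta\le1$. For $j\notin\alpha$, let $P=\operatorname{lin}C_N(\alpha)_{\cdot,j^c}$. Then
$$\frac{|\det C_{\overline N}(\alpha\cup\{j\})|}{|\det C_{\overline N}(\alpha)|}=\frac{\operatorname{dist}(-\overline N_{\cdot,j},P)}{\operatorname{dist}(I_{\cdot,j},P)}\ge\delta.$$
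Together with Hadamard's inequality, this places the absolute value of every principal minor of $\overline N$ in $[\delta^n,1]$. Therefore $\delta^{2n}\le\chi<2^{1-L}$. ∎

### Proof of Theorem 5.2

The polynomials in $\mathcal D_n$ are homogeneous and have integer coefficients. Their degrees are at most $n^2$, and there are $2^{O(n^2)}$ of them. The absolute values of the coefficients of each sum to at most $n!\,((n-1)!)^n\le n^{n^2}$.

A stable class contains a generic matrix $M$. By homogeneity and Lemma 3.4, we may rescale it so that its entries lie in $[-1,1]$. Consider
$$\Omega=\{(N,\tau)\mid 1-N_{ij}^2\ge0,\ \ \tau\ge0,\ \ \operatorname{sgn}(f(M))\,f(N)\ge\tau\ \text{ for all }f\in\mathcal D_n\}.$$
This set is compact, since $\tau\le|N_{11}|\le1$. The maximum $\tau^*$ of $\tau$ on it is positive.

We use [13, Thm. 1]. Let a subset of $\mathbb R^v$, $v\ge2$, be defined by $s$ weak polynomial inequalities. Suppose that these polynomials and an objective polynomial have degree at most an even integer $d$ and integer coefficients bounded by $H$. Then the minimum of the objective on a compact component is either zero or has absolute value at least
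$$\big(2^{4-v/2}\max\{H,2v+2s\}\,d^v\big)^{-v2^vd^v}.$$
Apply this to $-\tau$, on a component of $\Omega$ containing a maximizer, with $v=n^2+1$, $d=2n^2$ and $H=n^{n^2}$. We obtain
$$\log(1/\tau^*)\le n^{2n^2}2^{O(n^2)}.\tag{A.11}$$

Let $(N,\tau^*)$ be a maximizer. By Lemma 3.4, $N$ is LCP-stable and equivalent to $M$. Any $n$ of its generators have a determinant of absolute value at least $\tau^*$, and each generator has length at most $\sqrt n$.

A normalized generator is therefore at distance at least $\tau^*n^{-n/2}$ from the span of any $n-1$ others. This bounds all elements of $\mathcal A\cup\mathcal B$ from below. ∎

### Proof of Corollary 6.1

Let $N$ be an integer matrix in the class of Theorem 5.1, with entries bounded by $K$. Its principal minors are non-zero integers of absolute value at most $(\sqrt nK)^n$. By (A.10),
$$(\sqrt nK)^{-2n}\le\chi<2^{1-L}.$$
This proves the first assertion. With $k$ and $m$ as in Corollary 5.3, it also proves the lower bound on $K_n$.

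For the upper bound, take the maximizer in the proof of Theorem 5.2. Round its entries to multiples of $1/K$ within $[-1,1]$. Each polynomial in $\mathcal D_n$ changes by at most $n^{n^2+2}/K$, so all signs are preserved if $K>n^{n^2+2}/\tau^*$. Multiply by $K$, and apply Lemma 3.4 and (A.11). ∎

### Proof of Proposition 6.2

The following property is invariant under LCP-equivalence:

> (P) Some open atom has a closure that is a union of exactly $2^n$ atoms.

If $N$ is strictly copositive and $q\ge0$, then $z=0$ is the only solution of $\mathrm{LCP}(N,q)$. Hence $\sigma_N(q)=\{\alpha\mid q_\alpha=0\}$. The $2^n$ open faces of the positive orthant are therefore atoms, and $N$ has property (P).

For $M_3$, solving the equations gives
$$q\in\operatorname{pos}C_{M_3}(\alpha)\iff \min_iq_i+\frac{2\sum_{i\in\alpha}q_i}{3-2|\alpha|}\ge0.$$
We abbreviate $\{1,2\}$ by $12$, and so on. If $q\ge0$ has at most one zero entry, then $\sigma(q)=\{\emptyset,1,2,3\}$. If $q\not\ge0$, we may permute and rescale so that $q=(-2,x,y)$ with $x,y\ge-2$. The cones $\emptyset$ and $1$ do not contain this point, and the others are described by the table.

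| $\alpha$ | $2$ | $3$ | $12$ | $13$ | $23$ and $123$ |
|---|---|---|---|---|---|
| contains $q$ iff | $x\ge1$ | $y\ge1$ | $x\le1$ | $y\le1$ | $x+y\le-1$ |

In particular, $M_3$ is a $Q$-matrix. Up to permutations, the atoms with non-empty interior are the following five.

- The atom $\{\emptyset,1,2,3\}$ is not open, since it contains the boundary point $(0,1,1)$ of the cone $\emptyset$.
- The atom $\{12,13,23,123\}$ is not open, since it contains the boundary point $(-2,-\frac12,-\frac12)$ of the cone $123$.
- The closure of $\{2,3\}$ contains $(0,1,1)$ but not $(1,1,1)$, which lies in the same atom. It is not a union of atoms.
- The closure of $\{12,13\}$ contains $(-2,-\frac12,-\frac12)$ but not $(-1,-1,-1)$, which lies in the same atom. It is not a union of atoms.
- The closure of $\{12,3\}$ meets at least nine atoms. It contains the origin and the five points $(-2,x,y)$ with $(x,y)=(0,2),(-2,1),(1,2),(0,1),(1,1)$. It also contains the images of the last three under the exchange of the first two coordinates. By the table, these nine points have distinct values of $\sigma$.

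Thus $M_3$ does not have property (P).

Both $M_3$ and $I_{n-3}$ are $Q$-matrices. Hence their direct sum is a $Q$-matrix, and its atoms are the products of their atoms. An open atom is the product of an open atom of $M_3$ and an open orthant. Its closure is a union of atoms only if the closure of the first factor is, and in that case it contains at least $9\cdot2^{n-3}>2^n$ atoms. So (P) fails for every $n\ge3$. ∎
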